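# An Asymptotically Minimax Diffusion LMS Strategy for Noisy High-Dimensional Regressors: The MSD–EMSE Staircase

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how well any strategy can identify an $M$-tap system from noisy regressors observed over a network. The weight vector lies in the unit ball. The regressors have covariance at most $I$, power at most $r\ll M$ and bounded fourth moments. Node $k$ collects $T$ samples in Gaussian noise whose level $\sigma_k^2$ is bounded away from zero. We consider scarce data, meaning that $\beta=M/(T\sum_k\sigma_k^{-4})\to\infty$. Let $V$ be the mean-square deviation (MSD) that is tolerated, and fix an integer $K\ge1$ with $T\ge K$ and $r\ge 2K+2$. If $\beta^K\ll\min\{V,M/r\}\ll\beta^{K+1}$, the smallest worst-case excess mean-square error (EMSE) tends to exactly $1/(2K+1)^2$. This is the error of $K$ optimal gradient steps on noise-free statistics. A block bias-compensated diffusion LMS algorithm attains the limit, and no centralized estimator improves on it. Both statements follow from finite-sample bounds valid for arbitrarily unequal noise levels.

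***Index Terms***— diffusion adaptation, bias-compensated LMS, errors-in-variables, minimax estimation, information percolation.

## 1 Introduction

Noise in the regression data biases an adaptive filter, and removing the bias increases the variance. Abdolee, Champagne and Sayed [1] proposed a bias-compensated diffusion LMS algorithm, developed further in [2], as an inexpensive alternative to distributed total least-squares (TLS) [3] and recursive least-squares (RLS) [4]. These works analyze particular algorithms. They leave open how much the network data can deliver at all, and how much of it is lost by insisting on LMS complexity.

For long filters, guarantees are known for projected compensated gradients [5], sparse or constrained least-squares [6, 7] and principal component regression [8]. Minimax rates for vanishing measurement error under source and capacity conditions were recently obtained in [9]. The work closest to ours is that of Kong and Valiant [10], who considered noise-free regressors. Using products of independent samples and polynomial approximation, they estimated one scalar, the output noise variance, to accuracy $O(1/K^2)$ from about $M^{1-1/K}$ samples, and proved lower bounds of corresponding order. Here the object to be learned is the filter itself, and we determine the exact limiting error.

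We work below the threshold at which principal components reveal the signal [11]. Under the assumptions of Section 3, and in the asymptotic regime of Theorem 3, we show the following.

- The minimax EMSE descends a staircase with levels $1,\frac19,\frac1{25},\frac1{49},\dots$. These are Nemirovsky's optimal errors for $0,1,2,3,\dots$ exact gradient evaluations [12]. Here they bind every estimator, including RLS and TLS at a fusion center.
- Each step down multiplies the required MSD by a factor of order $\beta$. In particular, a strategy with bounded MSD is asymptotically no better, in the worst case, than the zero estimate.
- A block diffusion LMS algorithm attains every level at $O(M)$ cost per sample. The noise profile matters only through $\sum_k\sigma_k^{-4}$.

The lower bound hides the chain quadratic of first-order complexity theory [12, 13] in the regressor covariance. Its links are split by parity, a device used in [14] for communication bounds. This turns identification into a synchronization problem on a graph, to which we apply the information-percolation inequality of [15, 16].

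*Notation:* Data are real, regressors are row vectors, and $\|x\|_R^2=x^TRx$. We write $a\ll b$ if $a/b\to0$. The constants $\kappa,\kappa_1$ depend only on the noise floor $\sigma_0$ of Section 3.

## 2 Stand-Alone Block LMS Filtering

Consider first one filter that observes $z=u+n$ and $d=uw^o+v$, where $u$ has covariance $R$ and $n$ has covariance $\sigma^2I$. The compensated direction $z^T(d-zw)+\sigma^2w$ used in [1] has mean $R(w^o-w)$. If this mean were available, $K$ steps from zero would leave the error $\prod_j(I-\mu_jR)w^o$. The classical Chebyshev step-sizes are

$$\mu_j=1\Big/\sin^2\frac{j\pi}{2K+1},\qquad j=1,\dots,K. \tag{1}$$

They satisfy

$$(2K+1)\sin t\,\prod_{j=1}^K(1-\mu_j\sin^2t)=\sin\big((2K+1)t\big),$$

because both sides are polynomials of degree $2K+1$ in $\sin t$ with the same zeros and the same slope at zero. Let $0\le R\le I$ and $\|w^o\|\le1$. Writing each eigenvalue of $R$ as $\sin^2t$, and separately comparing leading coefficients, gives

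$$\Big\|\prod_{j=1}^K(I-\mu_jR)w^o\Big\|_R\le\frac1{2K+1},\qquad \prod_{j=1}^K\mu_j=\frac{4^K}{2K+1}. \tag{2}$$

Now estimate each mean from a fresh block of data, as in block LMS [17]. The gradient noise grows with $\|w\|$, so with scarce data every step multiplies the MSD by a large factor $\beta$. This noise is spread over all $M$ taps, and an input of power $r$ senses only a fraction $r/M$ of it. We therefore expect that $K$ steps are affordable while $\beta^K\ll M/r$. Section 4 proves this, and proves that no other use of the data achieves more.

## 3 Block Bias-Compensated Diffusion LMS

A connected undirected network has $N$ nodes. For $i=1,\dots,T$, node $k$ observes

$$d_k(i)=u_{k,i}w^o+v_k(i),\qquad z_{k,i}=u_{k,i}+n_{k,i}. \tag{3}$$

The variables $u_{k,i}$, $n_{k,i}$ and $v_k(i)$ are zero-mean, mutually independent, and identically distributed over time. Fix $\sigma_0\in(0,1]$, known levels $\sigma_k\ge\sigma_0$, and $r\in[1,M]$. A model is *admissible* if:

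1. $\|w^o\|\le1$.
2. Each regressor covariance satisfies $R_k\le I_M$ and $\operatorname{Tr}R_k\le r$, and $\mathrm E(u_{k,i}x)^4\le9\|x\|^4$ for all $x$.
3. $n_{k,i}\sim\mathcal N(0,\sigma_k^2I_M)$, and $v_k(i)$ is Gaussian with variance at most $\sigma_k^2$.

For Gaussian regressors the fourth-moment condition follows from $R_k\le I_M$. Define

$$S=T\sum_{k=1}^N\sigma_k^{-4},\qquad \beta=\frac MS,\qquad p_k=\frac{T\sigma_k^{-4}}{S}. \tag{4}$$

For equal noise levels, $\beta=1$ is the principal-component threshold for an input mode of unit power [11].

If node $k$ outputs $w_k$, we set $\tilde w_k=w^o-w_k$ and measure the MSD and EMSE by

$$\eta=\max_k\mathrm E\|\tilde w_k\|^2,\qquad \zeta=\sum_kp_k\,\mathrm E\|\tilde w_k\|_{R_k}^2. \tag{5}$$

As in [1], the EMSE is the output error of the identified system on a clean input. For equal noise levels, $\zeta$ is the usual network average. When the $R_k$ coincide, the bounds below hold at every node, so the weights in (5) are immaterial.

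Let $\mathcal N_k$ be the neighborhood of node $k$, including $k$. We use the Hastings rule, brought to adaptive networks in [18], with target weights $p_k$:

$$a_{\ell,k}=\min\Big\{\frac1{|\mathcal N_k|},\ \frac{\sigma_k^4}{\sigma_\ell^4\,|\mathcal N_\ell|}\Big\}\quad(\ell\in\mathcal N_k\setminus\{k\}),\qquad a_{k,k}=1-\sum_{\ell\ne k}a_{\ell,k}. \tag{6}$$

All other entries of $A=[a_{\ell,k}]$ are zero. The stochastic matrix $A^T$ is primitive and reversible with respect to $p$. Let $\lambda<1$ be its second largest eigenvalue modulus. The spectral decomposition shows that $P=(A^T)^J$ satisfies $|P_{k\ell}/p_\ell-1|\le\lambda^J/\min_kp_k$. We take an integer $J\ge(1-\lambda)^{-1}\log(M/\min_kp_k)$, so that

$$|P_{k\ell}-p_\ell|\le p_\ell/M. \tag{7}$$

---

**Algorithm 1** Block bias-compensated diffusion LMS

Choose $1\le K\le T$. Set $L=\lfloor T/K\rfloor$ and $w_{k,0}=0$. For $j=1,\dots,K$, with $\mu_j$ from (1), compute

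$$\psi_{k,j}=w_{k,j-1}+\frac{\mu_j}L\sum_{i=(j-1)L+1}^{jL}\Big[z_{k,i}^T\big(d_k(i)-z_{k,i}w_{k,j-1}\big)+\sigma_k^2w_{k,j-1}\Big],$$

$$w_{k,j}=\sum_\ell P_{k\ell}\,\psi_{\ell,j}\qquad\text{($J$ neighborhood combinations with weights (6)).}$$

Node $k$ outputs $w_{k,K}$.

---

Each node stores $O(M)$ numbers, spends $O(M)$ operations per sample in the adaptation step, and takes part in $KJ$ exchanges. No raw data are transmitted.

## 4 Performance Analysis

We first bound the mean and the covariance of the estimates of Algorithm 1. We then derive a lower bound for all strategies and compare the two.

### 4.1 Behavior in the Mean

Subtracting the updates from $w^o$ gives

$$\tilde w_{k,j}=\sum_\ell P_{k\ell}\big[(I-\mu_jR_\ell)\tilde w_{\ell,j-1}-\mu_j\xi_{\ell,j}\big], \tag{8}$$

where $\xi_{\ell,j}$ is the block average in Algorithm 1 minus its conditional mean. Given the earlier blocks, the $\xi_{\ell,j}$ are zero-mean and independent across nodes.

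Let $\nu_j=\mu_1\cdots\mu_j$ and $\nu_0=1$. Since $\mu_j\ge1$, we have $\|I-\mu_jR_\ell\|\le\mu_j$, and hence $\|\mathrm E\tilde w_{k,j}\|\le\nu_j$.

Put $\bar R=\sum_\ell p_\ell R_\ell$, $y_j=\prod_{i\le j}(I-\mu_i\bar R)w^o$ and $\Delta_j=\max_k\|\mathrm E\tilde w_{k,j}-y_j\|$. By (7) and (8),

$$\Delta_j\le\mu_j\Delta_{j-1}+\nu_j/M.$$

Thus $\Delta_K\le K\nu_K/M\le K4^K/M$. Applying (2) to $\bar R$ and using the triangle inequality, we obtain

$$\sum_kp_k\|\mathrm E\tilde w_{k,K}\|_{R_k}^2\le\Big(\frac1{2K+1}+\frac{K4^K}M\Big)^2. \tag{9}$$

### 4.2 Mean-Square Behavior

Fix a weight vector $w$ and a unit vector $x$. At node $\ell$ the output error is $e=u\tilde w+v-nw$. Minkowski's inequality gives

$$\|zx\|_{L^4}\le\sqrt3(1+\sigma_\ell),\qquad \|e\|_{L^4}\le\sqrt3\big(\|\tilde w\|+\sigma_\ell(2+\|\tilde w\|)\big).$$

By the Cauchy–Schwarz inequality and $\sigma_\ell\ge\sigma_0$,

$$\mathrm E\,\xi_{\ell,j}\xi_{\ell,j}^T\le\frac{\kappa_1\sigma_\ell^4}L\big(1+\mathrm E\|\tilde w_{\ell,j-1}\|^2\big)I. \tag{10}$$

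Iterating (8) expresses $\tilde w_{k,j}-\mathrm E\tilde w_{k,j}$ as a linear combination of the uncorrelated vectors $\xi_{\ell,i}$, $i\le j$. The coefficient of $\xi_{\ell,i}$ is a deterministic matrix of norm at most $2p_\ell\nu_j/\nu_{i-1}$. Indeed, it starts as $-\mu_iP_{k\ell}I$ with $P_{k\ell}\le2p_\ell$, and each later step multiplies the bound by at most its step-size.

Define $h_j=\nu_j^{-2}\max_k(1+\mathrm E\|\tilde w_{k,j}\|^2)$ and $\gamma=8\kappa_1K\beta$. Since $\sum_\ell p_\ell^2\sigma_\ell^4=T/S$ and $L\ge T/(2K)$, (10) yields

$$\operatorname{Cov}(w_{k,j})\le\frac{\gamma\nu_j^2}M\sum_{i<j}h_i\;I. \tag{11}$$

Taking traces and adding the squared mean gives $h_j\le2+\gamma\sum_{i<j}h_i$. By induction, the right side is at most $2(1+\gamma)^j$. Therefore

$$\eta\le2\cdot16^K(1+\gamma)^K,\qquad \operatorname{Tr}\big(R_k\operatorname{Cov}(w_{k,K})\big)\le\frac rM\,2\cdot16^K(1+\gamma)^K.$$

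Adding (9) proves the following result.

**Theorem 1.** *If $\beta\ge1$ and $1\le K\le T$, then on every admissible model Algorithm 1 satisfies*

$$\eta\le(\kappa K\beta)^K,\qquad \zeta\le\frac1{(2K+1)^2}+\frac rM(\kappa K\beta)^K. \tag{12}$$

### 4.3 A Lower Bound for All Strategies

A *strategy* is any rule, possibly randomized, that computes $w_1,\dots,w_N$ from all $NT$ samples. For $V\in[1,\infty]$, let $\zeta^\star(V)$ be the infimum of the worst-case $\zeta$ over strategies whose worst-case $\eta$ is at most $V$. Both worst cases are over admissible models. Put

$$W=\min\{V,M/r\}.$$

Fix $K\ge0$ with $2K+2\le r$. We construct a random admissible model on which every strategy has a large average error.

**The chain.** For $x\in\mathbb R^{K+1}$, write $x_j'=x_j$ for $j\le K$ and $x'_{K+1}=\sqrt2\,x_{K+1}$. Define a square matrix $B$, with rows $b_0,\dots,b_K$, by

$$b_0x=x_1'/\sqrt2,\qquad b_tx=(x'_{t+1}-x'_t)/2\quad(1\le t\le K).$$

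The inequality $(a-b)^2\le2a^2+2b^2$ gives $\|B\|\le1$. Telescoping gives $x_{K+1}=b_0x+\sqrt2\sum_{t\ge1}b_tx$, so

$$\|Bx\|^2\ge x_{K+1}^2/(2K+1). \tag{13}$$

The unit vector $x^o=(\sqrt2,\dots,\sqrt2,1)^T/\sqrt{2K+1}$ satisfies $b_tx^o=0$ for all $t\ge1$. Rows whose indices have the same parity have disjoint supports.

**The random model.** Choose $K+1$ disjoint groups of $m=\lfloor M/(K+1)\rfloor$ taps. Attach an independent uniform sign $\theta_a$ to each of these taps. Let $f_j$ be the unit vector with entries $\theta_a/\sqrt m$ on group $j$ and zeros elsewhere. Set

$$F=[f_1,\dots,f_{K+1}],\qquad w^o=Fx^o,\qquad \phi_t=Fb_t^T,\qquad \omega=\frac{\sigma_0^2r}{12M}.$$

Let $v_k(i)$ have variance $\sigma_k^2$. Each regressor is drawn independently from one of three equally likely types:

- *Even:* $u=\sqrt{3(1-2\omega)}\sum_{t\text{ even}}g_t\phi_t^T$, with fresh independent standard normal variables $g_t$.
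- *Odd:* the same sum over odd $t$.
- *Broadband:* $u\sim\mathcal N\big(0,3\omega(I+w^ow^{oT})\big)$.

All nodes then have the same positive definite covariance

$$R=(1-2\omega)FB^TBF^T+\omega(I+w^ow^{oT}). \tag{14}$$

We have $R\le I$ and $\operatorname{Tr}R\le K+1+\omega(M+1)\le r$. Write the covariances of the three types as $3R^{(1)},3R^{(2)},3R^{(3)}$. Then

$$\mathrm E(ux)^4=9\sum_i(x^TR^{(i)}x)^2\le9(x^TRx)^2.$$

The model is therefore admissible for every choice of signs.

For a broadband sample at node $k$, a comparison of covariances shows that $(d,z)$ has the same law as

$$d=2\sqrt{3\omega}\,g+v',\qquad z=\sqrt{3\omega}\,g\,w^{oT}+n'. \tag{15}$$

Here $g\sim\mathcal N(0,1)$, $v'\sim\mathcal N(0,\sigma_k^2-6\omega)$ and $n'\sim\mathcal N(0,(\sigma_k^2+3\omega)I)$ are independent, and $\sigma_k^2-6\omega\ge\sigma_k^2/2$. We may thus suppose that broadband samples are generated by (15).

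**The graph.** Reveal the type of each sample and the magnitudes of all latent variables $g_t$ and $g$. Form a graph with a root of sign $+1$, one vertex for each tap sign $\theta_a$, and one vertex for the sign of each latent variable.

Every scalar observation is now either pure noise, or a known multiple of the product of two vertex signs plus independent Gaussian noise. In the latter case we join the two vertices by an edge. An entry of $z$ joins a latent vertex to a tap, and $d$ joins a latent vertex to the root. For a sample at node $k$, with $\rho=\sigma_k^{-2}$, the edges and bounds on their signal-to-noise ratios $s_e$ are as follows.

| Latent variable | Edges to taps | Edge to the root |
|---|---|---|
| $g_0$ | group 1: $3\rho g_0^2/m$ | $3\rho g_0^2$ |
| $g_t$, $t\ge1$ | groups $t$ and $t+1$: $3\rho g_t^2/m$ | none |
| broadband $g$ | tap $a$: $3\omega\rho g^2(w_a^o)^2$ | $24\omega\rho g^2$ |

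The numbers $(w^o_a)^2$ do not depend on the signs. They are at most $1/m$ and sum to one.

The next lemma is a form of the inequality in [15, 16]. We include its short proof.

**Lemma 1.** *On a finite graph, let the root have sign $+1$ and let the other signs $X_a$ be independent and uniform. On each edge $e=\{a,b\}$ observe $Y_e=\sqrt{s_e}X_aX_b+N_e$, with independent standard normal $N_e$. Then $\mathrm E(\mathrm E[X_c\mid Y])^2$ is at most the probability that $c$ is connected to the root when the edges are opened independently with probabilities $q_e=\min\{1,2s_e\}$.*

*Proof.* Replace the observations one at a time by erasure channels, which reveal $X_aX_b$ with probability $q_e$. We claim that no replacement decreases the second moment in question.

Condition on all other observations, and let $\chi=X_aX_b$ have conditional mean $\bar\chi$. The case $|\bar\chi|=1$ is trivial. Otherwise, $\mathrm E[X_c\mid\chi]$ is affine in $\chi$, and the edge depends on the signs only through $\chi$. It therefore suffices to compare the variances of the posterior mean of $\chi$. For the erasure channel this variance is $q_e(1-\bar\chi^2)$.

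For the Gaussian channel, $|Y_e|$ is independent of $\chi$. Given $|Y_e|$, the sign of $Y_e$ is the output of a binary symmetric channel with correlation $\delta=\tanh(\sqrt{s_e}|Y_e|)$. The posterior mean is affine in this binary output, so its variance given $|Y_e|$ is

$$\frac{\delta^2(1-\bar\chi^2)^2}{1-\delta^2\bar\chi^2}\le\delta^2(1-\bar\chi^2).$$

Since $\mathrm E\delta^2\le\min\{1,s_e(1+s_e)\}\le q_e$, the claim follows.

After all replacements, $X_c$ is determined if $c$ is connected to the root. Otherwise, flipping its cluster shows that its posterior mean is zero. ∎

**Counting paths.** Apply Lemma 1 given the revealed variables, and take a union bound over self-avoiding paths. A path from the root to a tap consists of *hops*, each of which passes through one latent vertex and ends at a tap. The latent variables on a path are distinct, so their magnitudes are independent. After averaging over the magnitudes, the probability that the path is open is at most the product of its hop weights $\mathrm E[4s_es_{e'}]$, where $e,e'$ are the two edges of a hop.

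In any one sample, a given tap or the root is adjacent to at most one latent vertex. Sum over the destination of a hop and use $\mathrm Eg^4=3$. One sample then contributes at most:

| Type of hop | From a given tap | From the root |
|---|---|---|
| even or odd | $216\rho^2/m$ | $108\rho^2$ |
| broadband | $108\omega^2\rho^2/m$ | $864\omega^2\rho^2$ |

The values $\rho^2$ sum to $S$ over all samples. Put

$$\varepsilon=864S/m\le1728(K+1)/\beta,$$

and suppose for now that $\varepsilon\le1/4$. From a tap, the even and odd hops have total weight at most $\varepsilon$, and the broadband hops at most $\omega^2\varepsilon$. From the root, the same bounds hold with an extra factor $m$.

Regard the root as group 0. An even or odd hop advances by at most one group. A path to group $K+1$ therefore has at least $K+1$ hops or contains a broadband hop. Summing over the taps of that group and dividing by $m$ gives

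$$\mathrm E\big\|\mathrm E[f_{K+1}\mid\text{data}]\big\|^2\le\sum_{n\ge K+1}\varepsilon^n+\sum_{n\ge1}n\,\omega^2\varepsilon(2\varepsilon)^{n-1}\le2\varepsilon^{K+1}+\omega^2. \tag{16}$$

The revealed variables were removed from the conditioning by Jensen's inequality.

**The resulting error.** Let $w$ be the output of any node of a strategy with worst-case $\eta\le V$. Let $Q=\mathrm E\|\tilde w\|_R^2$, where the expectation now includes the signs. By (13) and (14),

$$Q\ge\frac{1-2\omega}{2K+1}\Big(\frac1{\sqrt{2K+1}}-\mathrm E f_{K+1}^Tw\Big)^2+\omega\,\mathrm E\|\tilde w\|^2. \tag{17}$$

We may assume $Q\le1$, since otherwise the bound below is immediate. Then

$$\mathrm E\|\tilde w\|^2\le U:=\min\{V,1/\omega\}\le12W/\sigma_0^2,$$

and $\mathrm E\|w\|^2\le4U$. Conditioning on the data and using (16) with the Cauchy–Schwarz inequality gives

$$(\mathrm Ef_{K+1}^Tw)^2\le4U(2\varepsilon^{K+1}+\omega^2)\le8U\varepsilon^{K+1}+4\omega.$$

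Substitution in (17) yields

$$\sqrt Q\ge\frac1{2K+1}-2\omega-2\sqrt\omega-\sqrt{8U\varepsilon^{K+1}},$$

where $2\omega+2\sqrt\omega\le\sqrt{r/M}$. This holds at every node under the same random model, and a worst case is at least an average. If $\varepsilon>1/4$, the right side of (18) below is negative once $\kappa\ge6912$. We have proved the following theorem.

**Theorem 2.** *For every integer $K\ge0$ with $2K+2\le r$, every noise profile with $\sigma_k\ge\sigma_0$, and every $V\in[1,\infty]$,*

$$\sqrt{\zeta^\star(V)}\ \ge\ \frac1{2K+1}-\sqrt{\frac rM}-\sqrt{W\Big(\frac{\kappa(K+1)}\beta\Big)^{K+1}}. \tag{18}$$

### 4.4 The MSD–EMSE Staircase

Consider a sequence of problems with $\sigma_0$ fixed, $r\ll M$ and $\beta\to\infty$. For fixed $K\ge1$, the condition $\beta^K\ll W$ makes Algorithm 1 meet the MSD constraint eventually, and makes the remainder in (12) vanish. The condition $W\ll\beta^{K+1}$ makes the remainders in (18) vanish. For $K=0$, the zero estimate has $\eta\le1$ and $\zeta\le1$.

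The bounds also allow $K$ to grow. Suppose that $W\to\infty$ and $\log\log W\ll\log\beta\ll\log W$, and put $K_0=\log W/\log\beta$. Then $\log(\kappa(K+1))\ll\log\beta$ whenever $K=O(K_0)$. Fix $\delta\in(0,1)$.

- With $K=\lfloor(1-\delta)K_0\rfloor$, we eventually have $(\kappa K\beta)^K\le W^{1-\delta/2}$ in (12).
- With $K=\lceil(1+\delta)K_0\rceil$, the last radicand in (18) is eventually at most $W^{-\delta/2}$.

Since $r/M\le1/W$, all remainders are bounded by negative powers of $W$, and are negligible beside $K_0^{-2}$. Letting $\delta$ decrease slowly to zero completes the proof of the main result.

**Theorem 3.** *Let $\sigma_0$ be fixed, $r\ll M$ and $\beta\to\infty$.*

*(a) Fix $K\ge0$, with $T\ge K$ and $r\ge2K+2$. If $\beta^K\ll W\ll\beta^{K+1}$, where the first condition is omitted for $K=0$, then*

$$\zeta^\star(V)\longrightarrow\frac1{(2K+1)^2}.$$

*(b) If $W\to\infty$, $\log\log W\ll\log\beta\ll\log W$ and $\min\{r,T\}\ge\log W$, then*

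$$\zeta^\star(V)=(1+o(1))\Big(\frac{\log\beta}{2\log W}\Big)^2.$$

*These values are attained asymptotically by Algorithm 1, or by the zero estimate when $K=0$.*

The MSD of Algorithm 1 is also of optimal order. Fix $K\ge1$ and apply (18) with $K-1$ in place of $K$. Any strategy whose worst-case EMSE stays a fixed amount below $1/(2K-1)^2$ must have worst-case MSD at least a constant times $\beta^K$. This matches (12).

## 5 Examples and Comparisons

**The gain from cooperation.** Let the noise levels stay in a fixed compact subset of $(0,\infty)$, and let $V=\infty$. Suppose that $r,T\to\infty$, $r=M^{o(1)}$ and $NT=M^{\alpha+o(1)}$ with $0<\alpha<1$. When $1/(1-\alpha)$ is not an integer, Theorem 3(a) applies with $K=\lfloor1/(1-\alpha)\rfloor$.

| Exponent $\alpha$ | $K$ | Limiting minimax EMSE | Order of the required MSD |
|---|---|---|---|
| $(0,1/2)$ | 1 | $1/9$ | $M/(NT)$ |
| $(1/2,2/3)$ | 2 | $1/25$ | $(M/(NT))^2$ |
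| $(2/3,3/4)$ | 3 | $1/49$ | $(M/(NT))^3$ |

Adding nodes leaves the limiting EMSE unchanged until the network reaches the next threshold.

**The combination rule.** The rule in [1] weights neighbor $\ell$ in proportion to $\sigma_\ell^{-2}$. Suppose it replaces (6) on a complete graph. Take Gaussian regressors with $R_k=(r/M)I$, and output noise variances $\sigma_k^2$. The term $z^Tv$ alone gives $\xi_{\ell,K}$ a covariance of at least $\sigma_\ell^4I/L$. Hence

$$\zeta\ge\frac{rN}{T\big(\sum_\ell\sigma_\ell^{-2}\big)^2}.$$

Let $r=6$, $N=T=\lfloor M^{0.6}\rfloor$, $\sigma_1^2=1$, and $\sigma_k^2=N$ for $k>1$. The inverse-variance rule gives $\zeta\ge3/2$. Rule (6) attains the minimax limit $1/25$.

**Sample-by-sample adaptation.** The algorithm of [1] performs, at every sample,

$$\psi_{k,i}=w_{k,i-1}+\mu\sum_\ell c_{\ell,k}\big[z_{\ell,i}^T(d_\ell(i)-z_{\ell,i}w_{k,i-1})+\sigma_\ell^2w_{k,i-1}\big],\qquad w_{k,i}=\sum_\ell a_{\ell,k}\psi_{\ell,i}.$$

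Let $A$ and $C=[c_{\ell,k}]$ be doubly stochastic, and start from zero. Let all input and output noise variances equal $\sigma^2$. Take $w^o=e_1$, the first coordinate vector, and Gaussian regressors with covariance $R=e_1e_1^T$.

The increment of the network average $\bar w_i$ has conditional mean $\mu R(w^o-\bar w_{i-1})$. For jointly Gaussian zero-mean $z$ and $e$, we have $\operatorname{Cov}(z^Te)\ge(\mathrm Ee^2)\operatorname{Cov}(z)$. By this and convexity, the conditional covariance of the increment is at least $\tau(1+\|\bar w_{i-1}\|^2)I$, where $\tau=\mu^2T/S$.

The last $M-1$ coordinates of $\bar w_i$ form a martingale, so $1+\mathrm E\|\bar w_i\|^2\ge(1+(M-1)\tau)^i$. The recursion for the first coordinate then gives

$$\zeta\ge(1-\mu)^{2T}+\tau\sum_{i=1}^T(1-\mu)^{2(T-i)}\big(1+(M-1)\tau\big)^{i-1}. \tag{19}$$

Suppose that $M,T\to\infty$ and $\beta\ge M^\delta$ for a fixed $\delta>0$. By passing to subsequences, it suffices to treat two cases. If $\mu T\to0$, the first term of (19) tends to one.

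If $\mu T\ge t_0>0$, keep the last $\lceil\min\{T,1/\mu\}/2\rceil$ terms of the sum. In each of them $(1-\mu)^{2(T-i)}\ge1/4$ and $i-1\ge\lfloor T/2\rfloor$. Thus

$$\zeta\ge\frac{\min\{t_0,t_0^2\}}{8M}\Big(1+\frac{t_0^2\beta}{2T}\Big)^{\lfloor T/2\rfloor}.$$

For every fixed $j$, the last factor is eventually at least a constant times $\beta^j$. Choosing $j>1/\delta$ shows that $\zeta\to\infty$. This establishes the following comparison.

**Proposition 1.** *Assume equal noise levels, $M,T\to\infty$ and $\beta\ge M^\delta$ for a fixed $\delta>0$. Run the algorithm of [1] from zero, with doubly stochastic $A$ and $C$ and any common constant step-size, which may depend on $M$, $N$, $T$ and $\sigma$. Its worst-case EMSE at time $T$ is at least $1-o(1)$.*

## 6 Conclusion

For long filters, weak inputs and scarce data, we determined the minimax EMSE of a network with noisy regressors as a function of the tolerated MSD. Away from the transitions, the data are worth an integer number of exact gradient steps, and a block diffusion LMS algorithm extracts that value in full. Every step requires a larger weight error, so these EMSE gains apply to clean inputs and do not imply recovery of $w^o$.

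The exact limits at the transitions $W\asymp\beta^K$ and the sharp behavior for bounded $\beta$ are not determined here. The least favorable regressors in our proof are mixtures of three Gaussian laws. We claim no lower bound for the subclass of Gaussian regressors or for shift-structured data.
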